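# Exceptional sets for discrimination bounds on rates of convergence

Claude

*Autonomous unpublished manuscript*

**Summary.** Kanter showed that, outside a countable set of parameters, no estimator of an infinite variance autoregression improves on the rate $n^{1/\lambda}$ with limiting probability above $1/2$. We determine how far this statement can be strengthened, for innovations with a suitably smooth density and tails of order $x^{-\lambda}$, $0<\lambda<2$. The best limiting probability of improvement that can be guaranteed on a given set is always attained. It equals $0$ or $1/k$, where the integer $k$ depends only on the rate and on the metric geometry of the set. Every $k$ occurs, so the constant $1/2$ cannot be lowered, although it can be replaced by $0$ outside a set of packing dimension zero. For $\delta<\lambda$, the set on which the rate $n^{1/\delta}$ is achieved with limiting probability at least $q$ has logarithmic Hausdorff dimension at most $\log\lfloor 1/q\rfloor/\log(\lambda/\delta)$, and this value is attained. The proofs apply to any atomless, continuously parametrized model with a locally uniform optimal rate.

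## 1. Introduction

### 1.1. The application

A lower bound for estimation at a fixed parameter value must allow exceptions, since an estimator can favor values chosen in advance. Usually the exceptions are only known to form a Lebesgue null set. The bound of Kanter [10] has a much smaller exceptional set, at the price of a weaker conclusion.

Consider the autoregression

$$Y_t+\alpha_1Y_{t-1}+\dots+\alpha_pY_{t-p}=X_t,\tag{1.1}$$

whose independent, identically distributed innovations have tail index $\lambda$. Given estimators $V_n=V_n(Y_1,\dots,Y_n)$ and constants $c_n\uparrow\infty$, put

$$G_\alpha(t)=\liminf_{n\to\infty}P_\alpha[c_n\rho(V_n,\alpha)<t],\tag{1.2}$$

where $\rho$ is Euclidean distance. Take $c_n=n^{1/\delta}$. Under tail and smoothness conditions, Theorem 3.1 of [10] gives, for all but countably many $\alpha$,

$$G_\alpha(+\infty)\le 1/2\quad(\delta<\lambda),\qquad G_\alpha(0+)\le 1/2\quad(\delta=\lambda).\tag{1.3}$$

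Kanter presents (1.3) as a provisional form of the assertion that $n^{1/\lambda}$ is the best rate. One would like to replace $1/2$ by $0$, and the lower limit in (1.2) by an upper limit. We show that neither change is possible with countably many exceptions, and we find how much the exceptional set must grow.

### 1.2. Preliminary definitions

Let $(M,\rho)$ be a $\sigma$-compact metric space and let $(P_\alpha:\alpha\in M)$ be probability measures on $\mathbb R^\infty$. Write $P_\alpha^{[n]}$ for the law of the first $n$ coordinates, and set

$$\Delta_n(\alpha,\beta)=\sup_A|P^{[n]}_\alpha(A)-P^{[n]}_\beta(A)|.$$

An *estimator* is a sequence $V$ of Borel maps $V_n:\mathbb R^n\to M$.

Let $\varepsilon_n\downarrow0$, with $\varepsilon_n/\varepsilon_{n+1}$ bounded. We say that the model has *resolution* $\varepsilon_n$ if the following conditions hold.

**(A)** For every compact $H\subset M$,
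$$\lim_{r\downarrow0}\limsup_{n\to\infty}\ \sup\{\Delta_n(\alpha,\beta):\alpha,\beta\in H,\ \rho(\alpha,\beta)\le r\varepsilon_n\}=0.$$

**(B)** There is an estimator $T$ such that, for every compact $H\subset M$,
$$\lim_{u\to\infty}\limsup_{n\to\infty}\ \sup_{\alpha\in H}P_\alpha[\rho(T_n,\alpha)\ge u\varepsilon_n]=0.$$

**(C)** Each $P^{[n]}_\alpha$ is atomless, and $\alpha\mapsto P_\alpha^{[n]}$ is continuous in total variation.

Condition (C) is used only to avoid randomized estimators. The normal location model has resolution $n^{-1/2}$. In Sect. 4 we show that (1.1) has resolution $n^{-1/\lambda}$ under assumptions (4.1) and (4.2), which cover symmetric stable innovations with $\lambda<2$.

We write the rate to be tested as $c_n=1/\varphi(\varepsilon_n)$, where $\varphi$ is positive and nondecreasing on $(0,\infty)$ and $\varphi(2s)/\varphi(s)$ is bounded. With $G_\alpha$ as in (1.2), the two halves of (1.3) lead to two cases, the order relations being taken as $s\downarrow0$:

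$$\begin{aligned}&\text{Case I:}&&\varphi(s)=o(s),&&\gamma_\alpha(V)=G_\alpha(+\infty);\\ &\text{Case II:}&&\varphi(s)=O(s),&&\gamma_\alpha(V)=G_\alpha(0+).\end{aligned}$$

The symbol $O^*$ means $O$ in Case I and $o$ in Case II. In both cases a quantity which is $O^*(\varphi(s))$ is $o(s)$.

A *$k$-system* is a family $(L(s):s>0)$ of subsets of $M$ such that each closed ball of radius $s$ contains at most $k$ points of $L(s)$. It *approximates* a set $E$ if

$$\rho(\alpha,L(s))=O^*(\varphi(s))\quad\text{for each }\alpha\in E.\tag{1.4}$$

No uniformity in $\alpha$ is required, and the distance to the empty set is $\infty$. Let $\kappa(E)$ be the least $k\ge1$ for which some $k$-system approximates $E$, and put $\kappa(E)=\infty$ if there is none. The measures $P_\alpha$ play no part in this definition.

### 1.3. Summary of results

Our main result, Theorem 2.1, states that under (A)–(C), for every nonempty $E\subset M$,

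$$\max_V\ \inf_{\alpha\in E}\gamma_\alpha(V)=\frac1{\kappa(E)}.\tag{1.5}$$

For example, if some estimator achieves the faster rate with limiting probability $0.34$ throughout $E$, then another achieves it with limiting probability at least $1/2$ throughout $E$. We have $\kappa(E)=1$ exactly when $E$ is countable. Thus (1.3) is the first of a sequence of bounds, with thresholds $1/2,1/3,1/4,\dots$.

In Sect. 3 we take $M$ open in $\mathbb R^p$. Each value $\kappa=k\ge2$ is then realized by a Cantor set. In particular, equality can hold in either half of (1.3) at uncountably many points. On the other hand, $\{\alpha:\gamma_\alpha>0\}$ always has packing dimension zero.

When $\varepsilon_n=n^{-1/\lambda}$ and $c_n=n^{1/\delta}$, we find the size of these sets. For $\delta<\lambda$ and $0<q\le1$,

$$\max_V\ \dim_{\log}\{\alpha:G_\alpha(+\infty)\ge q\}=\frac{\log\lfloor1/q\rfloor}{\log(\lambda/\delta)}.\tag{1.6}$$

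Here $\dim_{\log}$ is the critical exponent $a$ for the Hausdorff measures with gauges $(\log(1/r))^{-a}$. For $\delta=\lambda$, the set $\{G_\alpha(0+)\ge1/2\}$ can have positive measure for any prescribed gauge of dimension zero.

If $\delta<\lambda$ and the lower limit in (1.2) is replaced by an upper limit, the exceptional set can be much larger. Its largest ordinary Hausdorff dimension is

$$\min\{p,\ \delta(1+p/\lambda)\}.\tag{1.7}$$

Section 4 verifies (A)–(C) for autoregressions. Section 5 is a short complement. It shows that in regular one-dimensional models the general total variation inequality of [10, Theorem 4.1] can be an equality, for all radii at once, at uncountably many points.

### 1.4. Relation to previous work

That superefficiency is confined to null sets goes back to Le Cam [11] and Bahadur [2]; see [13] for the history. The closest results to ours are the countability theorems of Kanter [10] and Vovk [14]. Both compare two parameter values at a time. Neither describes the exceptional set once the probability falls to the two-point threshold or below. We know of no earlier form of (1.5) or (1.6).

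Thresholds at reciprocals of integers are known in learning theory. Pitt [12] found them for probabilistic inductive inference, and Chase, Moran and Yehudayoff [4] for globally stable learning. As here, they arise because a sufficiently likely output can be replaced by a short list.

The main difficulty in our setting is the converse. Choosing the right list from the data has an error probability which need not tend to zero, and this loss must be recovered to attain exactly $1/k$. We recover it by showing that a list can be shortened whenever there is a neighboring list with which it might be confused.

Several other devices are borrowed. We combine estimators by selecting the first closed set compatible with the data, in the manner of Hodges' example, Cover [5], and Dembo and Peres [7]. The idea of moving the favored points with $n$, used for (1.7), is also old (cf. [13]). The rate $n^{1/\lambda}$ in (1.1) is known to be attainable [6, 1]. We include a direct argument because (B) requires uniformity.

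## 2. Estimators and lists

### 2.1. Properties of $\kappa$

*Conventions.* We assume (A)–(C) and treat Cases I and II together. Fix compact sets $H_1\subset H_2\subset\cdots$ with union $M$. Balls are closed. Note that $\rho(\alpha,L(s))$ is attained whenever it is less than $s$. For a $k$-system $L$ put

$$F_j(L)=\{\alpha\in H_j:\ \rho(\alpha,L(s))\le s/(16k)\ \text{ for all }s\le1/j\}.\tag{2.1}$$

These sets are compact, and they cover every set which $L$ approximates.

**Lemma 2.1.** *Let $E$ be covered by closed sets $F_1,F_2,\dots$ with $\kappa(E\cap F_j)\le k$ for all $j$. Then $\kappa(E)\le k$.*

*Proof.* Let the $k$-system $L_j$ approximate $E\cap F_j$, and set

$$L(s)=\bigcup_j\{z\in L_j(s):\ \rho(z,F_j)\le s,\ \ \rho(z,F_i)>3s\text{ for all }i<j\}.$$

Points from different terms of this union are more than $2s$ apart, so $L$ is a $k$-system. Let $\alpha\in E$, and let $j$ be the first index with $\alpha\in F_j$. The distance from $\alpha$ to the earlier sets is positive, while $\rho(\alpha,L_j(s))=o(s)$. Hence for small $s$ a nearest point of $L_j(s)$ to $\alpha$ belongs to $L(s)$. Q.E.D.

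**Definition 2.1.** For nonempty $F\subset M$, let $w_k(F,s)$ be the supremum of $\min_{i<j}\rho(x_i,x_j)$ over all $x_0,\dots,x_k\in F$ with mutual distances at most $s$. Repetitions are allowed.

**Lemma 2.2.**

(i) *If $E$ is covered by countably many compact sets $F$ with $w_k(F,s)=O^*(\varphi(s))$, then $\kappa(E)\le k$.*

(ii) *In Case I the converse holds.*

(iii) *In both cases, $\kappa(E)=1$ if and only if $E$ is countable.*

*Proof.* (i) Let $L(s)$ be a maximal subset of $F$ whose mutual distances exceed $w_k(F,2s)$. This defines a $k$-system, and $\rho(\alpha,L(s))\le w_k(F,2s)$ on $F$. Apply Lemma 2.1.

(ii) Let the $k$-system $L$ approximate $E$. Then $E$ is covered by the compact sets

$$F=\{\alpha\in H_j:\rho(\alpha,L(s))\le\min(j\varphi(s),s/2)\text{ for all }s\le1/j\}.$$

Take $x_0,\dots,x_k\in F$ with mutual distances at most $s\le1/(2j)$. Their nearest points in $L(2s)$ lie within $2s$ of $x_0$, so two of these coincide. Thus $w_k(F,s)\le2j\varphi(2s)$.

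(iii) A countable set has $\kappa=1$ by (i). Conversely, let $L$ be a $1$-system. If two points of $F_j(L)$ were at distance $s/2$ with $0<s\le1/j$, their nearest points in $L(s)$ would be distinct and would lie in one ball of radius $s$. So each of the compact sets $F_j(L)$ is finite. Q.E.D.

### 2.2. From estimators to lists

The next lemma is the $(k+1)$-point form of [10, Lemma 4.1].

**Lemma 2.3.** *Let $H$ be compact and $q>1/(k+1)$. There are $r>0$ and $n_0$ with the following property. For $n\ge n_0$, there are no points $\beta_0,\dots,\beta_k\in H$ with mutual distances at most $r\varepsilon_n$ and disjoint events $A_0,\dots,A_k\subset\mathbb R^n$ such that $P^{[n]}_{\beta_i}(A_i)\ge q$ for all $i$.*

*Proof.* By (A) we can ensure that $\Delta_n(\beta_0,\beta_i)<q-1/(k+1)$. Each $A_i$ would then have $P^{[n]}_{\beta_0}$-probability greater than $1/(k+1)$. Q.E.D.

**Lemma 2.4.** *If $\inf_{\alpha\in E}\gamma_\alpha(V)>1/(k+1)$ for some estimator $V$, then $\kappa(E)\le k$.*

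*Proof.* By Lemma 2.1 we may suppose that $E$ lies in a compact set $H$. Choose $q$ strictly between $1/(k+1)$ and the infimum, and take $r,n_0$ from Lemma 2.3. Put $b_n=\varphi(\varepsilon_n)/n$ and

$$e_n(\beta)=b_n+\inf\{u\ge0:P_\beta[\rho(V_n,\beta)\le u]\ge q\}.$$

Then $b_n\le e_n(\beta)<\infty$, and $e_n(\alpha)=O^*(\varphi(\varepsilon_n))$ for each $\alpha\in E$.

Attach to each $\beta\in H$ the ball with center $\beta$ and radius $e_n(\beta)$. For $i=0,1,2,\dots$ in turn, select a maximal family of these balls with radii in $[2^ib_n,2^{i+1}b_n)$, disjoint from one another and from those already selected. Let $N_n$ be the set of all selected centers. The ball attached to any $\alpha\in H$ meets a selected ball of radius less than $2e_n(\alpha)$, whence

$$\rho(\alpha,N_n)\le3e_n(\alpha).\tag{2.2}$$

Under $P_\beta$, the estimate $V_n$ falls in the ball attached to $\beta$ with probability at least $q$. By Lemma 2.3, for $n\ge n_0$ a set of diameter at most $r\varepsilon_n$ contains at most $k$ points of $N_n$.

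Let $n(s)$ be the largest $n\ge n_0$ with $r\varepsilon_n\ge2s$. Put $L(s)=N_{n(s)}$, or $L(s)=\emptyset$ if there is no such $n$. This is a $k$-system. Since $\varepsilon_{n(s)}=O(s)$, we have $\varphi(\varepsilon_{n(s)})=O(\varphi(s))$, and (2.2) gives (1.4). Q.E.D.

### 2.3. From lists to estimators

We use the theorem of Dvoretzky, Wald and Wolfowitz [8] in the following form. Given finitely many atomless probability measures and a randomized rule with finitely many values, there is a nonrandomized rule with the same distribution under each of the measures.

**Lemma 2.5.** *Let $L$ be a $k$-system and $F$ a nonempty compact set such that $\rho(x,L(s))\le s/(16k)$ for all $x\in F$ and $s\le s_0$. There is an estimator $W$ such that, for every $\alpha\in F$,*

$$\lim_{R\to\infty}\liminf_{n\to\infty}P_\alpha\Big[\rho(W_n,\alpha)\le\sup_{\varepsilon_n\le s\le R\varepsilon_n}\rho(\alpha,L(s))\Big]\ge\frac1k.\tag{2.3}$$

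*Proof.* Fix a dense sequence in $F$. Let $T'_n$ be its first member within distance $\rho(T_n,F)+\varepsilon_n$ of $T_n$. For $\alpha\in F$ we have $\rho(T_n',\alpha)\le2\rho(T_n,\alpha)+\varepsilon_n$. By (B) and the boundedness of $F$,

$$\psi(u)=\sup_n\sup_{\alpha\in F}P_\alpha[\rho(T'_n,\alpha)\ge u\varepsilon_n]$$

decreases to $0$ as $u\to\infty$. Fix $u_0\ge1$ with $2k\psi(u_0)\le1$. Put $\ell=u_0\varepsilon_n$, and let $n$ be so large that $4k\ell\le s_0$. For smaller $n$, define $W_n$ arbitrarily.

*Clusters.* Call two points of $F$ equivalent if they are joined by a finite chain in $F$ with steps shorter than $\ell$. The equivalence classes, which we call clusters, are compact and finite in number. Distinct clusters are at least $\ell$ apart.

Every cluster has diameter at most $2k\ell$. Otherwise some chain starting at a point $x$ would contain points $x_0,\dots,x_k$ with

$$2i\ell\le\rho(x,x_i)<(2i+1)\ell.$$

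These points are more than $\ell$ apart, and each is within $\ell/4$ of $L(4k\ell)$. This gives $k+1$ points of $L(4k\ell)$ within $(2k+5/4)\ell\le4k\ell$ of $x$, which is impossible.

*Two lists for each cluster.* For a cluster $\Gamma$ and $\ell\le a\le s_0/(4k)$, put

$$\Lambda(\Gamma,a)=\{z\in L(4ka):\rho(z,\Gamma)\le a/4\}.$$

For each $\alpha\in\Gamma$, this list contains a nearest point of $L(4ka)$ to $\alpha$. It lies in the ball of radius $4ka$ about any point of $\Gamma$, so it has at most $k$ members.

Let $g=\rho(\Gamma,F\setminus\Gamma)\in[\ell,\infty]$. We claim that

$$|\Lambda(\Gamma,g)|\le k-1\qquad\text{if }4kg\le s_0.\tag{2.4}$$

Choose $y\in F$ with $\rho(y,\Gamma)=g$, and $z\in L(4kg)$ within $g/4$ of $y$. Then $\rho(z,\Gamma)\ge3g/4$, so $z$ is not on the list. But $z$ lies within $2k\ell+5g/4\le4kg$ of every point of $\Gamma$, so it is one of the at most $k$ points of $L(4kg)$ in the ball containing the list. This proves (2.4). As the list is nonempty, $4kg\le s_0$ forces $k\ge2$.

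*A randomized rule.* Find the cluster $\Gamma$ containing $T_n'$. Put $v=2k\psi(g/\varepsilon_n)$ if $4kg\le s_0$, and $v=0$ otherwise. Thus $v\le1$. With probability $1-v$, draw a point uniformly from $\Lambda(\Gamma,\ell)$. With probability $v$, draw a point uniformly from $\Lambda(\Gamma,g)$.

Fix $\alpha\in F$ and $u\ge u_0$. Put $R=4ku$ and suppose that $R\varepsilon_n\le s_0$. From now on $\Gamma,g,v$ refer to the cluster containing $\alpha$. The probability that $T'_n\notin\Gamma$ is at most $\pi=\psi(g/\varepsilon_n)\le1/2$, where $\psi(\infty)=0$.

If $g\le u\varepsilon_n$, both lists contain a point satisfying the inequality in (2.3). By (2.4), the rule returns such a point with probability at least

$$(1-\pi)\Big(\frac{1-v}k+\frac v{k-1}\Big)=\frac{1-\pi}k\Big(1+\frac{2k\pi}{k-1}\Big)\ge\frac{(1-\pi)(1+2\pi)}k\ge\frac1k.$$

If $g>u\varepsilon_n$, the first list alone gives probability at least

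$$(1-\psi(u))(1-2k\psi(u))/k.$$

Letting $u\to\infty$ proves (2.3) for the randomized rule.

*Removal of randomization.* For each $n$ the rule has finitely many values. By (C), there is a finite set $F'\subset F$ such that each $\alpha\in F$ satisfies $\Delta_n(\alpha,\alpha')\le1/n$ for some $\alpha'\in F'$. Choose a nonrandomized $W_n$ with the same distribution as the rule under every $P_{\alpha'}$, $\alpha'\in F'$. Under any $P_\alpha$ with $\alpha\in F$, the two distributions differ by at most $2/n$ on every set. Q.E.D.

**Theorem 2.1.** *Assume* (A)–(C). *In both Case I and Case II, for every nonempty $E\subset M$, the supremum of $\inf_{\alpha\in E}\gamma_\alpha(V)$ over all estimators is attained and equals $1/\kappa(E)$, where $1/\infty=0$.*

*Proof.* Lemma 2.4 shows that no estimator does better than $1/\kappa(E)$. It remains to attain this value when $k=\kappa(E)$ is finite.

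Let the $k$-system $L$ approximate $E$. For each nonempty $F_j=F_j(L)$, let $W^{(j)}$ be given by Lemma 2.5. Put $V_n=W_n^{(j)}$ for the least $j\le n$ such that $\rho(T_n,F_j)\le\varepsilon_n^{1/2}$. If there is no such $j$, put $V_n=T_n$.

Let $\alpha\in E$, and let $j$ be the first index with $\alpha\in F_j$. The earlier sets are at positive distance from $\alpha$, so (B) gives $P_\alpha[V_n=W_n^{(j)}]\to1$. For fixed $R$, the supremum in (2.3) is $O^*(\varphi(R\varepsilon_n))=O^*(1/c_n)$. Hence (2.3) yields $\gamma_\alpha(V)\ge1/k$. Q.E.D.

**Corollary 2.1.** *Assume* (A)–(C) *and let $0<q\le1$. A set $E$ is contained in $\{\alpha:\gamma_\alpha(V)\ge q\}$ for some estimator $V$ if and only if $\kappa(E)\le\lfloor1/q\rfloor$.*

*Remark 2.1.* Suppose that $E$ is a single compact set $F$ as in Lemma 2.5. This is true of the Cantor sets constructed below. Use $W_n$ when $\rho(T_n,F)\le\varepsilon_n^{1/2}$, and $T_n$ otherwise. The resulting estimator keeps the ordinary rate $\varepsilon_n$ at every point of $M$. Off $F$, it agrees with $T_n$ with probability tending to one. On $F$, the randomized rule moves $T'_n$ by more than $(2k+1)u\varepsilon_n$ with probability at most $2k\psi(u)$, for $u\ge u_0$.

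## 3. The size of exceptional sets

### 3.1. Conventions

In this section $M$ is a nonempty open subset of $\mathbb R^p$ with the Euclidean metric. A *gauge* is a continuous increasing function $h$, defined near $0$, with $h(0)=0$. The corresponding Hausdorff measure is $\mathcal H^h$.

We use two standard facts [9]. A countable union of sets of upper box dimension at most $d$ has packing dimension at most $d$. If a set carries a probability measure $\mu$ with $\mu(U)\le Ch(\operatorname{diam}U)$ for all small $U$, then it has positive $\mathcal H^h$ measure (the mass distribution principle).

Our examples all have the same form. Let $k\ge2$ and $0<\ell_{m+1}\le\ell_m/(4k)$. For $x_0\in M$ and a unit vector $e$, put

$$Z=\Big\{x_0+e\sum_{m\ge1}d_m\ell_m:\ d_m\in\{0,\dots,k-1\}\Big\}.\tag{3.1}$$

By discarding initial terms of $(\ell_m)$, we can place $Z$ in any neighborhood of $x_0$.

Points with the same first $m$ digits are within $k\ell_{m+1}$ of each other. Points whose digits first differ in place $m$ are at least $3\ell_m/4$ apart. Among $k+1$ distinct points, two have the same digit in the first place where they do not all agree. Therefore

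$$w_k(Z,s)\le\max\{k\ell_{m+1}:\ell_m\le2s\}.\tag{3.2}$$

If $\mu$ makes the digits independent and uniform, then

$$\mu(U)\le k^{-m}\quad\text{whenever }\operatorname{diam}U<\ell_m/2.\tag{3.3}$$

### 3.2. Improvement for all large sample sizes

**Theorem 3.1.** *Assume* (A)–(C), *with $M$ open in $\mathbb R^p$.*

(i) *In both cases, $\{\alpha:\gamma_\alpha(V)>0\}$ has packing dimension zero for every estimator $V$.*

(ii) *In both cases, for each $k\ge2$, every nonempty open subset of $M$ contains a Cantor set $Z$ with $\kappa(Z)=k$. Some estimator has $\gamma_\alpha\ge1/k$ on $Z$, with equality on a residual subset of $Z$.*

(iii) *Let $\varphi(s)=s^\theta$ with $\theta>1$, and let $0<q\le1/2$. Put*

$$k=\lfloor1/q\rfloor,\qquad a=\frac{\log k}{\log\theta},\qquad h(r)=(\log(1/r))^{-a}.$$

*The set $\{\alpha:G_\alpha(+\infty)\ge q\}$ has $\sigma$-finite $\mathcal H^h$ measure for every estimator, and positive $\mathcal H^h$ measure for some estimator.*

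(iv) *Let $\varphi(s)=s$, and let $h$ be any gauge with $\log h(r)/\log r\to0$ as $r\downarrow0$. For some estimator, $\{\alpha:G_\alpha(0+)\ge1/2\}$ has positive $\mathcal H^h$ measure.*

*Proof.* (i) It suffices to treat $E=\{\gamma_\alpha\ge1/k\}$, which is approximated by a $k$-system $L$. Fix $0<\tau<1$. Then $E$ is covered by the sets

$$\{\alpha\in H_j:\rho(\alpha,L(s))\le\tau s/4\text{ for all }s\le1/j\}.$$

Consider a subset of the $j$-th set with diameter at most $s\le1/(2j)$. Grouping its points by their nearest points in $L(2s)$ splits it into at most $k$ pieces of diameter at most $\tau s$. Iteration shows that the $j$-th set has upper box dimension at most $\log k/\log(1/\tau)$. The same bound holds for the packing dimension of $E$. Now let $\tau\downarrow0$.

(ii) In (3.1), require also that $\ell_{m+1}\le\varphi(\ell_m)/m$. By (3.2), $w_k(Z,s)=o(\varphi(s))$, so $\kappa(Z)\le k$.

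Let $L$ be a $(k-1)$-system. We claim that each $F_j(L)\cap Z$ is nowhere dense in $Z$. Otherwise, for arbitrarily large $m$, it contains $k$ collinear points with successive spacing $\ell_m$. Take $s=2k\ell_m\le1/j$. Each of these points is within $s/(16(k-1))\le\ell_m/4$ of $L(s)$. This gives $k$ distinct points of $L(s)$ in a ball of radius $s$, a contradiction.

Thus every subset of $Z$ with $\kappa\le k-1$ is meager in $Z$, and Baire's theorem gives $\kappa(Z)=k$. Theorem 2.1 supplies an estimator with $\gamma_\alpha\ge1/k$ on $Z$. By Lemma 2.4, each set $\{\alpha\in Z:\gamma_\alpha\ge1/k+1/i\}$ has $\kappa\le k-1$ and is therefore meager.

(iii) By Corollary 2.1 and Lemma 2.2(ii), the set in question is covered by countably many compact sets $F$ with $w_k(F,s)\le Cs^\theta$ for small $s$. In a subset of $F$ of diameter at most $s$, a maximal family with mutual distances exceeding $Cs^\theta$ has at most $k$ members. The subset therefore splits into at most $k$ pieces of diameter at most $2Cs^\theta$.

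Choose $s_1$ small and set $s_{m+1}=2Cs_m^\theta$. With $B=(2C)^{1/(\theta-1)}$ we have $Bs_{m+1}=(Bs_m)^\theta$, so $\log(1/s_m)\sim c\theta^m$ for some $c>0$. The set $F$ is covered by $O(k^m)$ sets of diameter at most $s_m$. Since $\theta^a=k$, we have $h(s_m)=O(k^{-m})$. Hence $\mathcal H^h(F)<\infty$.

For the example, take $\ell_{m+1}=\ell_m^\theta$ in (3.1), with $\ell_1$ small. Then $w_k(Z,s)\le k(2s)^\theta$, so some estimator has $G_\alpha(+\infty)\ge1/k\ge q$ on $Z$. If $\ell_{m+1}/2\le r<\ell_m/2$, then $h(r)\ge c\theta^{-am}=ck^{-m}$. Now (3.3) and the mass distribution principle give $\mathcal H^h(Z)>0$.

(iv) For each fixed $i$, the hypothesis gives $h(e^{-i(m+1)}/2)\ge2^{-m}$ for all large $m$. We can therefore choose nondecreasing integers $i_m\ge3$, tending to infinity so slowly that $\ell_m=e^{-mi_m}$ satisfies $h(\ell_{m+1}/2)\ge2^{-m}$ for all large $m$.

Use these lengths in (3.1) with $k=2$. Since $\ell_{m+1}/\ell_m\le e^{-i_m}$, (3.2) gives $w_2(Z,s)=o(s)$. So some estimator has $G_\alpha(0+)\ge1/2$ on $Z$. As before, (3.3) gives $\mathcal H^h(Z)>0$. Q.E.D.

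Part (iii) with $\theta=\lambda/\delta$ proves (1.6) for $q\le1/2$. For $q>1/2$ the set is countable, and both sides of (1.6) vanish.

### 3.3. Improvement along subsequences

We need the mass transference principle of Beresnevich and Velani [3], in the following special form. Let $B(x_i,r_i)$ be balls in $\mathbb R^p$ with $r_i\to0$, such that almost every point lies in infinitely many of them, and let $0<a<p$. Then the set of points lying in infinitely many of the balls $B(x_i,r_i^{p/a})$ has infinite $a$-dimensional Hausdorff measure in every ball.

**Theorem 3.2.** *Assume* (A) *and* (B), *with $M$ open in $\mathbb R^p$ and $\varepsilon_n=n^{-1/\lambda}$. Let $c_n=n^{1/\delta}$ with $0<\delta<\lambda$, and put $D=\delta(1+p/\lambda)$.*

(i) *For every estimator, $c_n|V_n-\alpha|\to\infty$ in $P_\alpha$-probability for all $\alpha$ outside a set of Hausdorff dimension at most $\min(p,D)$.*

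(ii) *For some estimator, the set of $\alpha$ at which $c_n|V_n-\alpha|\to0$ in $P_\alpha$-probability along a subsequence, depending on $\alpha$, has Hausdorff dimension $\min(p,D)$. If $D>p$, this set is all of $M$.*

*Proof.* (i) Fix a compact set $H$ and positive integers $t,k$. Put

$$E_n=\{\alpha\in H:P_\alpha[c_n|V_n-\alpha|\le t]\ge1/k\}.$$

The exceptional set is a countable union of sets of the form $\limsup E_n$.

Take a maximal subset of $E_n$ with mutual distances exceeding $2t/c_n$. By Lemma 2.3, for large $n$ it has at most $k$ points in any set of diameter at most $r\varepsilon_n$. Thus $E_n$ is covered by $O(n^{p/\lambda})$ balls of radius $2tn^{-1/\delta}$. For $a>D$ the series $\sum n^{p/\lambda-a/\delta}$ converges, so $\limsup E_n$ has zero $a$-dimensional measure.

(ii) Put $\sigma_m=m2^{-pm/\lambda}$. The lattice $\Omega_m=2^{-m}\sigma_m\mathbb Z^p$ is a union of $2^{pm}$ cosets of $\sigma_m\mathbb Z^p$. Assign a coset to each $n$ in the block $2^{pm}\le n<2^{p(m+1)}$, using every coset at least once. Let $V_n$ be a point of the assigned coset nearest to $T_n$, with a fixed rule for ties. If that point is outside $M$, let $V_n=T_n$.

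Suppose that $\alpha\in M$ and that, along a subsequence of $m$, there are $x_m\in\Omega_m$ with

$$|\alpha-x_m|=o(2^{-pm/\delta}).\tag{3.4}$$

In block $m$, choose $n$ whose coset contains $x_m$. Both $\varepsilon_n$ and $|\alpha-x_m|$ are $o(\sigma_m)$, so $P_\alpha[V_n=x_m]\to1$. Hence $\alpha$ belongs to the set in (ii).

Put $u_m=\sqrt p\,2^{-m}\sigma_m=\sqrt p\,m2^{-mD/\delta}$. Every point is within $u_m$ of $\Omega_m$. If $D>p$, then (3.4) holds for every $\alpha$.

Otherwise let $0<a<D$. The balls $B(x,u_m)$ with $x\in\Omega_m$ and $|x|\le m$ cover each point infinitely often, and $u_m^{p/a}=o(2^{-pm/\delta})$. By mass transference, (3.4) holds on a subset of $M$ of dimension at least $a$. Let $a\uparrow D$ and apply (i). Q.E.D.

## 4. Exceptional sets for autoregressive processes

### 4.1. Conventions

Let $0<\lambda<2$, and let $(X_t:t\in\mathbb Z)$ be independent with common density $f$. Write $K(\cdot:\cdot)$ for the Kullback–Leibler distance. We assume that, for some positive constants $c,C,J$,

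$$cx^{-\lambda}\le P[|X_0|>x]\le Cx^{-\lambda}\qquad(x\ge1),\tag{4.1}$$

$$K(X_0+z:X_0)\le J\log(1+z^2)\qquad(z\in\mathbb R).\tag{4.2}$$

By [10, (2.25)], condition (4.2) holds if $f$ is absolutely continuous, $f'/f$ is Lipschitz, and $(1+|x|)f'(x)/f(x)$ is bounded. Symmetric stable laws of index $\lambda$ and Student laws with $\lambda$ degrees of freedom satisfy both assumptions.

Let $M$ be the open set of $\alpha\in\mathbb R^p$ for which $1+\alpha_1z+\dots+\alpha_pz^p$ has no zero in $|z|\le1$. Let $A_j(\alpha)$ be the Taylor coefficients of the reciprocal of this polynomial. As in [10], fix $\omega\in\{0,1,\dots,\infty\}$, and let $P_\alpha$ be the law of $(Y_t:t\ge1)$, where

$$Y_t=\sum_{j=0}^{t+\omega}A_j(\alpha)X_{t-j}.\tag{4.3}$$

The choice $\omega=\infty$ gives the stationary solution of (1.1).

### 4.2. Verification of the hypotheses

**Theorem 4.1.** *Under* (4.1) *and* (4.2), *the model* (4.3) *satisfies* (A)–(C) *with $\varepsilon_n=n^{-1/\lambda}$. Consequently Theorems* 2.1, 3.1 *and* 3.2 *apply to it. In particular, for each $\delta\le\lambda$ there is an estimator giving equality in* (1.3) *at all but countably many points of a Cantor set.*

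*Proof.* Fix a compact $H\subset M$. All constants below are uniform over $\alpha,\beta\in H$. Cauchy's estimates on a circle of radius $1/b>1$ give

$$|A_j(\alpha)|\le Cb^j,\qquad|A_j(\alpha)-A_j(\beta)|\le C|\alpha-\beta|b^j.$$

Put $S_t=1+\sum_{j\ge1}b^j|X_{t-j}|$. This variable is independent of $X_t$. If the sum exceeds $x$, then $|X_{t-j}|>cxb^{-j/2}$ for some $j$. Hence (4.1) gives $P[S_t>x]\le Cx^{-\lambda}$ for all $x>0$, and therefore

$$E\log(1+u^2S_t^2)=\int_0^\infty\frac{2x}{1+x^2}P[uS_t>x]\,dx\le Cu^\lambda\qquad(u>0).\tag{4.4}$$

For (A) we follow the argument of [10, (3.9)]. Adjoin $(X_t:t\le0)$ to the observations. Given these variables and $Y_1,\dots,Y_{t-1}$, the variable $Y_t$ has density $f(\cdot-m_t(\alpha))$, where $m_t(\alpha)=-\sum_i\alpha_iY_{t-i}$. In this expression the values $Y_s$ with $s\le0$ are computed from (4.3), and so depend on the parameter. The coefficient bounds show that, under $P_\alpha$,

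$$|m_t(\alpha)-m_t(\beta)|\le C|\alpha-\beta|S_t.$$

Pinsker's inequality, the monotonicity and chain rule for $K$, (4.2) and (4.4) now yield

$$2\Delta_n(\alpha,\beta)^2\le K(P_\alpha^{[n]}:P_\beta^{[n]})\le Cn|\alpha-\beta|^\lambda.$$

This proves (A) and the continuity in (C). The measures are atomless because $Y_1$ has a density.

For (B) we read the coefficients from the response to one large innovation. For $p<t\le n-p$ put

$$N_t=1+\sum_{i=1}^p|Y_{t-i}|,\qquad Q_t=|Y_t|/N_t,\qquad\xi_t=\max_{1\le i\le p}|X_{t+i}|.$$

Let $\tau$ be the first index maximizing $Q_t$, and set $\hat A_j=Y_{\tau+j}/Y_\tau$ for $1\le j\le p$. Iterating (1.1) gives $|Y_{t+j}-A_j(\alpha)Y_t|\le C(N_t+\xi_t)$. Thus

$$|\hat A_j-A_j(\alpha)|\le C(1+\xi_\tau)/Q_\tau.\tag{4.5}$$

Also $|Y_t-X_t|\le CN_t$ and $1\le N_t\le CS_t$, so

$$|X_t|/(CS_t)-C\le Q_t\le|X_t|+C.\tag{4.6}$$

Let $\eta>0$. By (4.1), we can choose $a>0$ such that, for large $n$, with probability at least $1-\eta$ some index $t\in(p,n-p]$ has $|X_t|>an^{1/\lambda}$. The expected number of indices with both $|X_t|>an^{1/\lambda}$ and $S_t>x$ is at most $Ca^{-\lambda}P[S_0>x]$. This is below $\eta$ for a suitable $x$. By (4.6) there is then an $a'>0$ such that, for large $n$, with probability at least $1-2\eta$,

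$$Q_\tau\ge2a'n^{1/\lambda}\quad\text{and}\quad|X_\tau|>a'n^{1/\lambda}.$$

Similarly, the expected number of indices with $|X_t|>a'n^{1/\lambda}$ and $\xi_t>y$ is at most $C(a')^{-\lambda}P[\xi_0>y]$. This is below $\eta$ for a suitable $y$. So with probability at least $1-3\eta$, the right side of (4.5) is at most $C(1+y)n^{-1/\lambda}/a'$, uniformly on $H$.

The relations $\alpha_j=-A_j-\sum_{i=1}^{j-1}\alpha_iA_{j-i}$ express $\alpha$ as a polynomial function of $(A_1,\dots,A_p)$. Let $T_n$ be this function of $(\hat A_1,\dots,\hat A_p)$, replaced by a fixed point of $M$ when it is undefined or falls outside $M$. Then $T$ satisfies (B).

The final assertion follows from Theorem 3.1(ii) with $k=2$, because $\{\gamma_\alpha>1/2\}$ is countable by Lemmas 2.4 and 2.2(iii). Q.E.D.

*Remark 4.1.* Increasing rates $c_n=n^{1/\delta}s_n$, with $s_n$ slowly varying in Karamata's sense, are included by taking $\varphi(s)=1/c_{\lceil s^{-\lambda}\rceil}$. Case I applies if $\delta<\lambda$, or if $\delta=\lambda$ and $s_n\to\infty$. For $\delta=\lambda$, Case II applies if $s_n$ is bounded away from zero. Some such restriction is also needed in [10, Theorem 3.1]: if $\delta=\lambda$ and $s_n\to0$, then $T$ has $G_\alpha(0+)=1$ everywhere.

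## 5. Equality in the total variation bound

Theorem 4.1 of [10] also bounds $G_\alpha(t)$ at finite $t$. Outside a countable set it gives $G_\alpha(r/2)\le(1+d_\alpha(r))/2$ for rational $r>0$, where

$$d_\alpha(r)=\limsup_n\ \sup\{\Delta_n(\alpha,\beta):r/c_n\le\rho(\alpha,\beta)<r/c_{n-1}\}.$$

Let $M$ be an open interval and $c_n=\sqrt n$. Suppose that the model is uniformly locally asymptotically normal in the sense of [14, Assumption 3], with continuous positive information $I(\alpha)$. Then $d_\alpha(2t)=2\Phi(t\sqrt{I(\alpha)})-1$, where $\Phi$ is the standard normal distribution function. Kanter's bound becomes

$$G_\alpha(t)\le\Phi\big(t\sqrt{I(\alpha)}\big)\quad\text{for all }t>0,\tag{5.1}$$

for all but countably many $\alpha$. This also follows from [14, Corollary 2], applied to rational $t$.

An efficient estimator has $G_\alpha(t)=2\Phi(t\sqrt{I(\alpha)})-1$. Its error probability is thus twice the minimum allowed by (5.1), a gap noted in [14]. The bound is nevertheless exact.

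**Theorem 5.1.** *In the setting just described, suppose that some estimator satisfies $\sqrt n(T_n-\alpha)\to N(0,1/I(\alpha))$ in distribution for every $\alpha$. There are a Cantor set $Z\subset M$ and an estimator $V$ with the following properties.*

(i) *At every point of $Z$, $G_\alpha(t)\ge\Phi(t\sqrt{I(\alpha)})$ for all $t>0$. Hence* (5.1) *is an equality for all $t$ at all but countably many points of $Z$.*

(ii) *For $\alpha\notin Z$, $P_\alpha[V_n=T_n]\to1$.*

*Proof.* Take (3.1) with $k=2$, $e=1$ and $\ell_{m+1}/\ell_m\to0$. For large $n$, define $m$ by

$$(\ell_m\ell_{m+1})^{1/2}<n^{-1/2}\le(\ell_{m-1}\ell_m)^{1/2}.$$

Then $\ell_{m+1}=o(n^{-1/2})$ and $n^{-1/2}=o(\ell_{m-1})$.

Consider the $2^{m-1}$ intervals $[x,x+\ell_m]$ with $x=x_0+\sum_{i<m}d_i\ell_i$. The gaps between them are at least $\ell_{m-1}/2$. If $\rho(T_n,Z)\le n^{-1/4}$, let $V_n$ be the nearest point of their union to $T_n$, taking the leftmost in case of a tie. Otherwise let $V_n=T_n$. Assertion (ii) follows because $Z$ is closed.

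A point $\alpha\in Z$ is within $2\ell_{m+1}$ of an endpoint of one of the intervals. With probability tending to one, $V_n$ is the projection of $T_n$ onto that interval. If the endpoint is the left one, then on this event

$$|V_n-\alpha|\le(T_n-\alpha)^++4\ell_{m+1}.$$

If it is the right one, the same bound holds with $(\alpha-T_n)^+$. Which alternative occurs depends only on $\alpha$ and $n$. In either case, the probability that the bound is less than $t/\sqrt n$ tends to $\Phi(t\sqrt{I(\alpha)})$. Q.E.D.
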